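# The Optimal Test Threshold at a Fixed Computational Budget for Structure Discovery in Undirected Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When observations are unlimited, the accuracy of a test for an edge of a graphical model is set by the computation spent on it. Bounliphone and Blaschko compared two such tests at a fixed budget. We determine the optimum over all procedures. Suppose that $p$ variables have bounded kurtosis and covariance eigenvalues in $[1,\kappa]$, and let $\eta_k=1/T_k(\frac{\kappa+1}{\kappa-1})$, where $T_k$ is the Chebyshev polynomial. For $d\ge1$ and a threshold $\varepsilon$ between $\eta_{d+2}$ and $\eta_{d+1}$, testing one partial correlation takes $p^{2-1/d}+p/\varepsilon^2$ operations, up to logarithmic factors. Below a quadratic budget the best threshold therefore follows an explicit staircase. Above it, the threshold decreases as $\sqrt{p/N}$ in the budget $N$. The lower bound uses no hardness assumption and covers adaptive procedures on Gaussian data. The optimal test reads only part of most observations, and on each step of the staircase every test that reads whole observations is polynomially slower. For the whole graph, the number of data entries needed is $p^{2-1/(d+1)}+p/\varepsilon^2$. At any fixed threshold, the whole graph can be found in truly subquadratic time without a sparsity assumption.

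## 1 Introduction

An undirected graphical model records which variables remain associated once all the others are accounted for. For Gaussian data its edges are the non-zero partial correlations (Dempster, 1972), and for other distributions these describe the conditional linear dependence. Bounliphone and Blaschko (2016) studied edge tests for an effectively unlimited stream from an unknown distribution, and compared tests at equal computation rather than equal sample size. Their Theorem 7 gives two tests whose thresholds after $N$ operations are $\mathcal O(\lambda(p)p^2N^{-1/2})$, where $\lambda(p)$ is a further dimension factor. This raises the question of the smallest threshold that *any* procedure can reach in $N$ operations. We answer it here.

Most work on partial correlations counts observations. The test of Fisher (1924) assumes normality. Wasserman et al. (2013), Popordanoska et al. (2022) and Chang and Kuchibhotla (2026) give inference under much weaker assumptions when there are more observations than variables. The closest work to ours is that of Kong and Valiant (2018). They estimate a residual variance from fewer than $p$ observations by approximating the inverse with a polynomial, and they prove sample lower bounds. We use the same approximation. All of these methods read whole observations, which we show to be polynomially suboptimal at a fixed threshold.

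Tradeoffs between computation and accuracy are usually obtained for a family of algorithms (Chandrasekaran and Jordan, 2013), in a statistical query model (Wang et al., 2015), or from hardness conjectures. Our lower bounds count the data entries that a procedure reads, as in Cesa-Bianchi et al. (2011), and so they are unconditional. For one edge they are matched by running time. Lugosi et al. (2021) instead count queries to a covariance oracle, for graphs with small separators. Valiant (2015) and Shwartz and Nadler (2015) find large *marginal* correlations in subquadratic time.

The form of our exponents recalls the Forrelation problem in query complexity (Aaronson and Ambainis, 2015; Bansal and Sinha, 2021; Sherstov et al., 2021), and we borrow from that literature. Gaussian interpolation followed by integration by parts comes from Bansal and Sinha. Martingale bounds on derivatives appear in Girish et al. (2023), importance sampling in Bravyi et al. (2021), and tridiagonal hard instances for matrix functions in Montanaro and Shao (2024). Our problem differs in that the matrix cannot be queried. Each of its entries must be inferred from noisy products, and one read contributes to many such products.

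## 2 Preliminary definitions

We describe the model (Section 2.1), the budget (Section 2.2) and the basic covariance estimator (Section 2.3).

| Notation | Description |
|---|---|
| $\Sigma$, $\Theta=\Sigma^{-1}$ | Covariance and precision matrices, of size $p\times p$ |
| $\rho_{ij}$ | Partial correlation $-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$ |
| $N$, $\varepsilon$ | Budget and threshold, with $\varepsilon<1$ |
| $\kappa>1$, $\nu\ge3$, $\gamma\in(0,1)$ | Fixed constants |
| $C$ | A constant depending only on $\kappa,\nu,\gamma$, which may change between lines |
| $\tilde{\mathcal O}$, $\tilde\Omega$ | Bounds up to a factor $C\log^C(p/\varepsilon)$, for large $p$ |

### 2.1 Undirected graphical models

The graph has an edge $(i,j)$ when $\rho_{ij}\ne0$. We consider the class $\mathcal P$ of distributions on $\mathbb R^p$ with

$$I\preceq\Sigma\preceq\kappa I,\qquad \mathrm E\langle u,X-\mathrm EX\rangle^4\le\nu\,(u^T\Sigma u)^2\quad\text{for all }u.$$

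The graph may be dense. Our results are expressed through the decreasing sequence

$$\eta_k=\frac1{T_k\!\left(\frac{\kappa+1}{\kappa-1}\right)}=\frac2{\zeta^k+\zeta^{-k}},\qquad \zeta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

### 2.2 Testing an edge at a fixed computational budget

A procedure has access to an infinite i.i.d. sample. An arithmetic operation, a comparison, a random bit, and a read of one coordinate of one observation each cost one unit. Reads may be adaptive and may return to earlier observations.

**Definition 1.** A procedure *attains threshold* $\varepsilon$ for $(i,j)$ if, for every distribution in $\mathcal P$, its output satisfies $|\hat\rho_{ij}-\rho_{ij}|\le\varepsilon$ with probability at least $2/3$. It attains $\varepsilon$ *for the whole graph* if this holds for all pairs simultaneously. Pairs that it does not list are estimated by zero.

Taking the median of $\mathcal O(\log(1/\delta))$ runs raises the confidence to $1-\delta$. Rejecting $H_0:\rho_{ij}=0$ when $|\hat\rho_{ij}|>\varepsilon$ then gives a test of finite-sample level $\delta$, with power at least $1-\delta$ when $|\rho_{ij}|>2\varepsilon$.

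### 2.3 An incomplete U-statistic for the covariance

We evaluate the covariance kernel on disjoint pairs of observations. That is, we replace each pair by $(X-X')/\sqrt2$, which is centered, has covariance $\Sigma$, and belongs to $\mathcal P$. From now on observations are centered. For $\hat\Sigma=n^{-1}\sum_{t\le n}X_tX_t^T$, the Cauchy–Schwarz inequality gives

$$\mathrm E\hat\Sigma=\Sigma,\qquad \operatorname{Var}(u^T\hat\Sigma v)\le\nu\kappa^2|u|^2|v|^2/n.\tag{1}$$

Computing $b$ chosen coordinates of $\hat\Sigma v$ costs $\mathcal O(n(b+\|v\|_0))$, where $\|v\|_0$ is the size of the support of $v$.

## 3 Structure Discovery at a Fixed Computational Budget

### 3.1 The optimal threshold

**Theorem 1** (One edge). *The following hold uniformly in $d\ge1$ and $\varepsilon$.*

*(a) If $\varepsilon\ge(1+\gamma)\eta_{d+2}$, threshold $\varepsilon$ is attained in $\tilde{\mathcal O}(p^{2-1/d}+p/\varepsilon^2)$ operations.*

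*(b) If $\varepsilon\le(1-\gamma)\eta_{d+1}$, attaining threshold $\varepsilon$ requires $\tilde\Omega(p^{2-1/d}+p/\varepsilon^2)$ reads, even for Gaussian data. The same holds for any test of $\rho_{ij}=0$ with level $1/3$ and power $2/3$ against $|\rho_{ij}|\ge\varepsilon$.*

**Corollary 1** (The staircase). *Let $\varepsilon^*(N)$ be the infimum of the thresholds attainable for one edge in $N$ operations. As $p\to\infty$,*

$$\varepsilon^*(p^x)\to\eta_{\lfloor1/(2-x)\rfloor+2}\quad\text{if }0<x<2\text{ and }\tfrac1{2-x}\notin\mathbb Z,$$

*and $\varepsilon^*(p^x)=p^{(1-x)/2+o(1)}$ if $x>2$.*

Let $\omega(\alpha)$ be the exponent for multiplying a $p\times p^\alpha$ matrix by a $p^\alpha\times p$ matrix. It is unchanged by permuting the three dimensions. It is known that $\omega(\alpha)=2$ for $\alpha\le0.3$ (Le Gall, 2012), and that $\omega(\alpha)-\alpha\to1$ as $\alpha\to\infty$ (Lotti and Romani, 1983).

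**Theorem 2** (The whole graph). *Let $d\ge1$.*

*(a) If $\varepsilon\ge(1+\gamma)\eta_{d+2}$, threshold $\varepsilon$ is attained for the whole graph with $\tilde{\mathcal O}(p^{2-1/(d+1)}+p/\varepsilon^2)$ reads.*

*(b) If $\varepsilon\le(1-\gamma)\eta_{d+1}$, this requires $\tilde\Omega(p^{2-1/(d+1)}+p/\varepsilon^2)$ reads, even for Gaussian data. The same bound holds for one edge if only whole observations may be read.*

*(c) For fixed $d$ and fixed $\varepsilon>\eta_{d+2}$, the whole graph takes at most $p^{2-0.3/(d+2)+o(1)}$ operations. For $\varepsilon=p^{-\alpha/2}$ with fixed $\alpha>0$, it takes at most $p^{\omega(\alpha)+o(1)}$.*

### 3.2 A hypothesis test for one edge

We first replace $\Theta$ by a polynomial in $\Sigma$. Put

$$q_k(x)=\frac1x\left(1-\eta_kT_k\!\left(\frac{\kappa+1-2x}{\kappa-1}\right)\right).$$

This polynomial has degree $k-1$ and coefficients bounded by $C^k$. It satisfies $|xq_k(x)-1|\le\eta_k$ on $[1,\kappa]$.

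**Lemma 1.** *Let $Q$ be a symmetric $2\times2$ matrix whose entries are within $\beta/(2\kappa)$ of the $\{i,j\}$ block of $q_k(\Sigma)$. Suppose that $t=\eta_k+\beta<1$, and put $r=-Q_{12}/\sqrt{Q_{11}Q_{22}}$. Then $\hat\rho=r(1-t^2)/(1-r^2t^2)$ satisfies $|\hat\rho-\rho_{ij}|\le t$.*

*Proof.* Let $Q'\succeq I/\kappa$ be the $\{i,j\}$ block of $\Theta$. Then $(1-t)Q'\preceq Q\preceq(1+t)Q'$. Let $D(Q,Q')$ be half the logarithm of the ratio of the larger to the smaller eigenvalue of $Q^{-1}Q'$, so that $D\le\operatorname{artanh}t$.

We claim that $|\operatorname{artanh}r-\operatorname{artanh}\rho_{ij}|\le D$. When $r\ge0$,

$$\frac{1+r}{1-r}=\sup_{s>0}\frac{(1,-s)\,Q\,(1,-s)^T}{(1,s)\,Q\,(1,s)^T}.$$

Replacing $Q$ by $Q'$ changes each ratio by a factor of at most $e^{2D}$. This proves the claim when $r$ and $\rho_{ij}$ are both non-negative, and the non-positive case is symmetric. For opposite signs, split the segment from $Q$ to $Q'$ at its diagonal matrix. Simultaneous diagonalization shows that $D$ is additive along the segment, so the claim follows.

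Thus $\rho_{ij}$ lies between $(r-t)/(1-rt)$ and $(r+t)/(1+rt)$. This interval has midpoint $\hat\rho$ and half-length $t(1-r^2)/(1-r^2t^2)\le t$. ∎

It remains to estimate entries of powers of $\Sigma$.

**Definition 2.** For $1\le m\le p$, an *$m$-step* is a random map $v\mapsto v'$ such that $\mathrm Ev'=\Sigma v$ and $\operatorname{Var}\langle u,v'\rangle\le C|u|^2|v|^2/m$ for all $u,v$.

**Lemma 2.** *Let $v_k$ be obtained from a unit vector $v_0$ by $k$ independent $m$-steps. Then $\mathrm Ev_k=\Sigma^kv_0$, and for every unit vector $u$,*

$$\mathrm E|v_k|^2\le(Cp/m)^k,\qquad \operatorname{Var}\langle u,v_k\rangle\le(Cp/m)^k/p.$$

*Proof.* Summing the variance bound over a basis gives $\mathrm E|v'|^2\le(\kappa^2+Cp/m)|v|^2$, and the first bound follows. The error of $\langle u,v_k\rangle$ is the sum over $l<k$ of the martingale differences $\langle\Sigma^{k-l-1}u,v_{l+1}-\Sigma v_l\rangle$. Their variances are at most $C\kappa^{2(k-l-1)}\mathrm E|v_l|^2/m$. ∎

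By (1), multiplication by a sample covariance of $m$ observations is an $m$-step of cost $\mathcal O(pm)$. The next lemma obtains a *sparse* output at nearly the same cost. A sparse vector allows the last multiplication to use $p$ observations instead of $m$, which gains one degree. The level-by-level sampling is adapted from Indyk and Woodruff (2005).

**Lemma 3** (Sparse step). *There is an $m$-step with $\mathrm E\|v'\|_0\le Cm$ and expected cost $\mathcal O(p(m+\|v\|_0)\log^2p)$.*

*Proof.* Assume $v\ne0$. Put $y=\Sigma v$, $R=\lceil\log_2(p/m)\rceil$ and $t_r=|v|/\sqrt{m2^r}$.

For $0\le r<R$, let $\hat y^{(r)}$ be the coordinatewise median-of-means estimate of $y$ from $Cm2^r\log p$ fresh observations. By (1), with probability at least $1-p^{-3}$ we have $|\hat y_a^{(r)}-y_a|\le t_r$ for all $a$ and $r$. Let $r_a$ be the first level with $|\hat y^{(r)}_a|>2t_r$, or $R$ if there is none.

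On that event, $r_a\ge1$ implies $|y_a|\le3t_{r_a-1}$, and $r_a<R$ implies $|y_a|>t_{r_a}$. Hence

$$(2^{r_a}-1)y_a^2\le\frac{18|v|^2}m,\qquad 2^{-r_a}\le\frac{my_a^2}{|v|^2}+\frac mp.\tag{2}$$

Draw independent integers $g_a$ with $\mathrm P(g_a\ge r)=2^{-r}$. Let $\hat y=\hat\Sigma v$ use $p$ more observations, and set

$$v'_a=2^{r_a}\,\mathbf 1\{g_a\ge r_a\}\,\hat y_a.$$

Given all the observations, these coordinates are independent with means $\hat y_a$. Therefore $\mathrm Ev'=y$ and

$$\operatorname{Var}\langle u,v'\rangle=\operatorname{Var}\langle u,\hat y\rangle+\sum_au_a^2\,\mathrm E[2^{r_a}-1]\,(y_a^2+\operatorname{Var}\hat y_a).$$

By (1), (2) and $2^{r_a}\le2p/m$, this is at most $C|u|^2|v|^2/m$, including the contribution of the exceptional event. The second inequality in (2) gives $\mathrm E\|v'\|_0\le Cm$.

To compute $v'$, draw the $g_a$ first. Then $\hat y_a^{(r)}$ is needed only when $g_a\ge r$, so level $r$ has expected cost $Cm2^r(p2^{-r}+\|v\|_0)\log p$. Finally, $\hat y_a$ is needed only when $g_a\ge r_a$. Summing these costs proves the lemma. ∎

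For large budgets we use a standard stochastic Neumann series, as in Agarwal et al. (2017).

**Lemma 4.** *Let $\hat\Sigma_1,\hat\Sigma_2,\dots$ use independent batches of $n\ge Cp$ observations. Put*

$$A=\frac1\kappa\sum_{k=0}^{\lceil C\log n\rceil}P_k,\qquad P_k=(I-\hat\Sigma_k/\kappa)\cdots(I-\hat\Sigma_1/\kappa).$$

*Then $\mathrm E(A_{ij}-\Theta_{ij})^2\le C/n$ and $\mathrm E|A^Te_i|^2\le C$ for all $i,j$.*

*Proof.* Let $\varrho=1-1/\kappa$. By (1),

$$\mathrm E|(I-\hat\Sigma/\kappa)v|^2\le(\varrho^2+\nu p/n)|v|^2\le\varrho|v|^2.$$

Thus each row and column of $P_k$ has expected squared norm at most $\varrho^k$. The martingale decomposition in Lemma 2 gives $\operatorname{Var}(P_k)_{ij}\le\nu k\varrho^{k-1}/n$. The square roots of both bounds are summable in $k$. The truncation bias is at most $\varrho^{C\log n}\le n^{-1/2}$. ∎

**Algorithm 1** (Test of the edge $(i,j)$).

1. Set $m=\lceil C_0p^{1-1/d}\rceil$, for a large constant $C_0$.
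2. If $m>p$, compute columns $i,j$ of the matrix in Lemma 4 with $n=C(p+\varepsilon^{-2})$. Return the plug-in partial correlation.
3. Otherwise, for $b\in\{i,j\}$, start from $v_0=e_b$ and take $d$ sparse steps.
4. For $a\in\{i,j\}$ and $0\le k\le d$, estimate $(\Sigma^{k+1})_{ab}$ by $e_a^T\hat\Sigma v_k$, using $p$ fresh observations.
5. Combine these into a symmetric estimate of the $\{i,j\}$ block of $q_{d+2}(\Sigma)$. Return $\hat\rho$ from Lemma 1 with $\beta=\gamma\eta_{d+2}$.

*Proof of Theorem 1(a).* Suppose that $m>p$. Then $p^2\le Cp^{2-1/d}$, and step 2 costs $\tilde{\mathcal O}(p^2+p/\varepsilon^2)$. It has the required accuracy by Lemma 4, since $\Theta_{ii},\Theta_{jj}\ge1/\kappa$.

Suppose that $m\le p$, so that $d\le\log p$. By Lemma 2 and (1), the estimates in step 4 are unbiased, with variance at most

$$(Cp/m)^d/p\le(C/C_0)^d.$$

The coefficients of $q_{d+2}$ are at most $C^d$, and $\beta\ge C^{-d}$. For large $C_0$, Chebyshev's inequality shows that Lemma 1 applies with probability at least $0.9$.

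By Lemma 3 the expected cost is $\tilde{\mathcal O}(pm)$. Stopping at ten times this bound loses probability at most $0.1$. ∎

### 3.3 Discovery of the whole graph

*Proof of Theorem 2(a).* Let $m=\lceil C_0p^{1-1/(d+1)}\rceil$. If $m>p$, use Lemma 4 with $n=C(p+\varepsilon^{-2})$. Otherwise write $q_{d+2}(x)=\sum_kc_kx^k$ and put

$$A=\sum_{k=0}^{d+1}c_k\hat\Sigma_k\cdots\hat\Sigma_1,\tag{3}$$

with independent batches of size $m$. By Lemma 2, each entry of $A$ has the accuracy required in Lemma 1 with probability at least $0.9$. In both cases, entrywise medians of $\mathcal O(\log p)$ runs are accurate for all pairs simultaneously. ∎

*Proof of Theorem 2(c).* For fixed $\varepsilon$, we locate the large entries of (3) by hashing, following Charikar et al. (2002) and Pagh (2013). Put

$$s=\frac{0.3}{d+2},\qquad m=\lceil p^{1-s}\rceil,\qquad b=\lceil p^{s(d+1)}\log^2p\rceil.$$

By Lemma 2, the entries of $A$ have variance $o(1)$, and its rows have expected squared norm $\mathcal O(b/\log^2p)$.

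Give each column of $A$ a random sign and a random bucket among $b$. For each binary digit of the column index, split each bucket according to that digit and sum the signed columns in each half. This amounts to computing $AS$, where $S$ has $\mathcal O(b\log p)\le m^{0.3}$ columns. Applying one $\hat\Sigma_k$ takes $\mathcal O(p/m)$ products of shape $m\times m\times m^{0.3}$. The total cost is $p^{2-s+o(1)}$.

Fix $(i,j)$. In row $i$, the other columns contribute variance $\mathcal O(\log^{-2}p)$ to each half of the bucket of $j$. With probability $1-o(1)$, all these $\mathcal O(\log p)$ contributions are $o(1)$. The bucket then gives $q_{d+2}(\Sigma)_{ij}$ up to $o(1)$. If this entry exceeds a fixed positive constant in magnitude, comparing the halves also reveals every digit of $j$.

With $\mathcal O(\log p)$ independent repetitions we obtain $\tilde{\mathcal O}(pb)$ candidate pairs, which include all such entries. Medians estimate these entries and the diagonal. Setting the other entries to zero stays within the tolerance of Lemma 1, and gives $\hat\rho_{ij}=0$ for those pairs.

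Now let $\varepsilon=p^{-\alpha/2}$, and take $A$ from Lemma 4 with $n=C(p+\varepsilon^{-2})$. If $\alpha\ge1$, compute $A$ directly. If $\alpha<1$, let $S$ be a $p\times b$ matrix of independent signs, with $b=\lceil C\varepsilon^{-2}\rceil$, and compute $(AS)S^T/b$. Its $(i,j)$ entry differs from $A_{ij}$ by mean square at most $\mathrm E|A^Te_i|^2/b\le C/b$. Either computation costs $p^{\omega(\alpha)+o(1)}$, and medians complete the proof. ∎

### 3.4 Lower bounds for all procedures

We hide a chain of weak factors between two variables and show that its sign cannot be detected. The argument uses the following model.

**Definition 3** (Layered model). Nodes are arranged in layers $0,\dots,2h$, and each node $v$ has two values $s_v^-,s_v^+$. In the outer layers $0$ and $2h$ these are fixed. In an inner layer $l$ they are hidden standard normal variables with correlation $\theta_l$, independently across nodes. For $u$ in layer $l$ and $v$ in layer $l+1$, a procedure may read

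$$Y_{uv}=\lambda s_u^+s_v^-+Z_{uv},$$

where the $Z_{uv}$ are independent standard normal variables. We use two types of boundary.

- Type I: $h=d$, and each outer layer has $n_0$ nodes of value $1$.
- Type II: $h=d+1$, each outer layer is one node of value at most $C/\lambda$ in magnitude, and at most $n_0$ reads involve these two nodes.

**Lemma 5.** *Consider either type, with at most $p^3$ nodes and $1/p\le\lambda\le1$. Suppose that a procedure makes at most $N$ adaptive reads, and that $\Delta:=C\lambda^4N\log^8p\le1/2$. Let $g$ be an inner layer with $|g-h|\le1$. Then changing $\theta_g$ changes the acceptance probability by at most*

$$C\log^4p\,\sqrt{n_0\Delta^d}+C\sqrt\Delta+1/p.$$

*Proof.* See Appendix A. ∎

**The hard distributions.** Let $1\le d\le\log p$ and put

$$\tau=\log^{-2}p,\qquad w=\lfloor p/(d+2)\rfloor,\qquad c^2=(1-C_1\tau)(\kappa-1)/4,$$

for a large constant $C_1$. Let $1\le R\le\tau^2w$. Choose disjoint blocks $B_1,\dots,B_d$ of $w$ coordinates, and $R$ further pairs of *terminal* coordinates $(i_r,j_r)$. Each observation is standard normal noise plus the contributions of $R$ independent chains. We describe one chain and omit $r$.

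For each block coordinate $a$, draw independent standard normal variables $x_a,\xi_a^-,\xi_a^+$ once and for all. Set $x_a^\pm=\sqrt{1-\tau^2}\,x_a+\tau\xi_a^\pm$.

For observation $t$, draw independent pairs of standard normal factors $(f_{tl}^-,f_{tl}^+)$, $0\le l\le d$. The two members of a pair are equal, except at $l=\lfloor d/2\rfloor$, where they have correlation $\sigma$. The chain contributes

$$\sqrt2c\,f_{t0}^-\ \text{ to }i,\qquad \frac c{\sqrt w}\left(f^+_{t,l-1}x_a^-+x_a^+f^-_{tl}\right)\ \text{ to }a\in B_l,\qquad \sqrt2c\,f_{td}^+\ \text{ to }j.$$

Given the loadings $x_a^\pm$, the observations are i.i.d. Gaussian.

**Lemma 6.** *Let all $\sigma_r\in\{-1,1\}$, or let $R=1$ and $\sigma_1=0$. With probability $1-o(1)$, we have $I\preceq\Sigma\preceq\kappa I$ and*

$$\rho_{i_rj_r}=(-1)^d\sigma_r\,\eta_{d+1}(1+o(1))\quad\text{for all }r.$$

*Proof.* Suppose first that all $\sigma_r=1$. Then $\Sigma=I+GG^T$, where $G$ has one column for each pair $(l,r)$.

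Consider the ideal case in which $x^+=x^-$ and the vectors $x/\sqrt w$ in each block are orthonormal. Each chain then spans an invariant subspace of dimension $d+2$, on which $\Sigma$ is a tridiagonal matrix $J$. Its diagonal is $1+2c^2$. Its off-diagonal entries are $c^2$, except for $\sqrt2c^2$ at both ends. The eigenvalues of $J$ are $1+2c^2(1+\cos\frac{k\pi}{d+1})$, which lie in $[1,1+4c^2]$.

Index $J$ by $0,\dots,d+1$ and solve $Jy=e_{d+1}$. Write $y_l=(-1)^lt_l$, with an extra factor $1/\sqrt2$ at both ends. With $z=1+1/(2c^2)$, the first $d+1$ equations read

$$t_1=zt_0,\qquad t_{l+1}=2zt_l-t_{l-1}.$$

Hence $t_{d+1}=T_{d+1}(z)t_0$. The two terminals have equal diagonal entries in $J^{-1}$, so their partial correlation is $(-1)^d/T_{d+1}(z)$. Its magnitude is $\eta_{d+1}(1+\mathcal O(d\tau))$.

For the actual loadings, $H=I+G^TG$ is block tridiagonal with $R\times R$ blocks. Since $R\le\tau^2w$, the usual singular value bounds for Gaussian matrices put all blocks within $\mathcal O(\tau)$ of their ideal values, with probability $1-o(1)$. The ideal blocks are multiples of the identity. For large $C_1$ this gives $\Sigma\preceq\kappa I$.

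Now $\Theta=I-GH^{-1}G^T$, so the terminal diagonal entries change by $\mathcal O(\tau)$. Also, $\Theta_{i_rj_r}$ is $-2c^2$ times the $r$-th diagonal entry of

$$(H^{-1})_{0d}=(-1)^dS_0^{-1}H_{01}S_1^{-1}H_{12}\cdots S_d^{-1},$$

where $S_l$ are the successive Schur complements of $H$. Each $S_l^{-1}$ is a block of the inverse of a principal submatrix of $H\succeq I$. Every factor is therefore its ideal scalar times $I+\mathcal O(\tau)$. The relative error of the product is $\mathcal O(d\tau)=o(1)$.

Changing $\sigma_r$ to $-1$ is equivalent in distribution to negating coordinate $j_r$. To see this, negate the hidden variables of that chain to the right of the central link.

Finally, let $R=1$ and $\sigma_1=0$. Then $\Sigma$ is the average of the matrices for $\sigma_1=\pm1$. It is block diagonal with the terminals in different blocks, so $\rho_{ij}=0$. ∎

*Proof of Theorem 1(b).* A procedure making $N$ reads may be assumed to use only the first $N$ observations.

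*The term $p/\varepsilon^2$.* For this part let $c^2=(\kappa-1)/4$, and let $f_t,f_t'$ be independent standard normal factors. To standard normal noise, add $\sqrt2cf_t$ at $i$, add $\sqrt2cf'_t$ at $j$, and add $c(f_t+\theta f_t')/\sqrt{p-2}$ elsewhere. Here

$$G^TG=c^2\begin{pmatrix}3&\theta\\\theta&2+\theta^2\end{pmatrix},$$

so the distribution is in $\mathcal P$ for $|\theta|\le1$. By the formulas above, $\rho_{ij}$ is odd in $\theta$, has magnitude at least $|\theta|/C$, and has magnitude $\eta_2>\varepsilon$ at $\theta=1$. Choose $0<\theta\le C\varepsilon$ with $|\rho_{ij}|>\varepsilon$. An estimator must distinguish $\theta$ from $-\theta$, and a test must distinguish $\theta$ from $0$.

Reveal all factors. A read in observation $t$ then adds at most $C\theta^2(f_t')^2/p$ to the Kullback–Leibler divergence. Each observation has at most $p$ distinct reads, so

$$\mathrm E\sum_{\text{reads}}(f_t')^2\le4N\log p+pN\,\mathrm E\big((f_1')^2-4\log p\big)_+\le CN\log p.$$

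Pinsker's inequality gives $N\ge p/(C\varepsilon^2\log p)$. This also settles $d=1$.

*The term $p^{2-1/d}$.* We may assume $2\le d\le\log p$, since for larger $d$ the bound at $\lfloor\log p\rfloor$ has the same order. We may also assume $N\le p^2$. Take $R=1$. By Lemma 6, the procedure distinguishes $\sigma=1$ from $\sigma=-1$ or from $\sigma=0$.

Let $\lambda=c\sqrt{2/w}$. An entry in $B_l$ is the sum, divided by $\sqrt2$, of

$$\lambda f^+_{t,l-1}x_a^-+Z\qquad\text{and}\qquad\lambda x_a^+f^-_{tl}+Z',\tag{4}$$

where $Z,Z'$ are independent standard normal variables. These are reads in a layered model whose inner layers are $B_1,f_1,B_2,\dots,f_{d-1},B_d$. The parameter $\sigma$ belongs to layer $2\lfloor d/2\rfloor$.

The end factors need separate treatment, because there are $N$ of them. We draw $f_{t0}$, $f_{td}$ and the terminals ourselves, and simulate the reads involving these factors from a Type I boundary, as follows.

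For $a\in B_1$, the reads involving $f_{t0}$ are rescaled increments of a process $V(v)=vx_a^-+B(v)$, over intervals of length $\lambda^2f_{t0}^2$. Here $B$ is a Brownian motion. Put $W(u)=ux_a+B'(u)$ for another Brownian motion $B'$, and let

$$u(v)=\frac{1-\tau^2}{\tau^2+1/v}\le\min(v,\tau^{-2}).$$

Given $x_a$, the processes $V(v)/v$ and $\sqrt{1-\tau^2}\,W(u(v))/u(v)$ have the same law. Both are Gaussian, with mean $\sqrt{1-\tau^2}\,x_a$ and covariance $\tau^2+1/\max(v,v')$.

We can generate $W$ sequentially from reads $\lambda x_a+Z$, each advancing it by $\lambda^2$, with independent Brownian bridges in between. At most $n_0=\lceil(\lambda\tau)^{-2}\rceil$ such reads are ever needed for one coordinate. We therefore give node $a$ the pair of values $(x_a,x_a^+)$ and attach $n_0$ outer nodes of value $1$. Block $B_d$ is treated symmetrically.

With probability $1-o(1)$, all squared end factors are $\mathcal O(\log p)$. The simulation then makes $\mathcal O(N\log p)$ reads, and we stop it otherwise. We have $n_0\le Cp\log^4p$ and $\Delta\le CN\log^{11}p/p^2$. If $N\le p^{2-1/d}/\log^{30}p$, the bound of Lemma 5 is $o(1)$ uniformly in $d$. This is a contradiction. ∎

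*Proof of Theorem 2(b).* The term $p/\varepsilon^2$ follows from Theorem 1. Again assume $d\le\log p$ and $N\le p^2$. Take $R=\lfloor\tau^2w\rfloor$ chains with independent uniform signs. By Lemma 6, the procedure recovers all signs with probability at least $2/3-o(1)$.

For some $r$, the expected number of reads of $i_r$ and $j_r$ is at most $N/R$. Stop the procedure if it exceeds $n_0=100N/R$ such reads. It still recovers $\sigma_r$ with probability at least $0.65$.

Simulate the other chains internally. By (4), chain $r$ is a Type II model with layers

$$i_r,\ f_0,\ B_1,\ f_1,\ \dots,\ B_d,\ f_d,\ j_r.$$

The outer values are $\sqrt w$, and $\sigma_r$ belongs to layer $2\lfloor d/2\rfloor+1$. Here $n_0\le CN\log^5p/p$ and $\Delta\le CN\log^{10}p/p^2$, so $n_0\Delta^d\le p(CN\log^{10}p/p^2)^{d+1}$. Lemma 5 gives a contradiction when $N\le p^{2-1/(d+1)}/\log^{30}p$.

For a procedure that reads only whole observations, the same argument applies with $R=1$ and $n_0=2N/p$. ∎

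*Proof of Corollary 1.* For $x<2$ let $d=\lfloor1/(2-x)\rfloor$. Apply Theorem 1(a) at $d$ and Theorem 1(b) at $d+1$, and let $\gamma\to0$. When $d=0$, the upper bound follows instead from Lemma 1 with $k=2$, which needs only the $\{i,j\}$ block of $\Sigma$. For $x>2$, the term $p/\varepsilon^2$ dominates in both bounds. ∎

## 4 Discussion

The table gives the limiting optimal thresholds for $\kappa=9$. Each row concerns budgets $p^x$ with $x$ strictly inside the stated range.

| Budget | One edge, any procedure | One edge, whole observations only |
|---|---|---|
| $p$ to $p^{3/2}$ | $0.246$ | $0.471$ |
| $p^{3/2}$ to $p^{5/3}$ | $0.125$ | $0.246$ |
| $p^{5/3}$ to $p^{7/4}$ | $0.062$ | $0.125$ |

Within a row, polynomially more computation brings no improvement in the limit. No test with budget $p^{2-s}$, for fixed $s>0$, has a vanishing threshold, however much data is available. Moreover, $\eta_k\to1$ as $\kappa\to\infty$. A test valid for all covariance matrices therefore needs $p^{2-o(1)}$ operations to detect even a partial correlation of $0.99$.

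In two ranges, the whole graph costs essentially no more than one edge.

- For $p^{-0.15}\le\varepsilon=o(1)$, both take $p^{2+o(1)}$ operations.
- For $\varepsilon=p^{-\alpha/2}$, the gap between their exponents tends to zero as $\alpha\to\infty$.

If $\omega(1)=2$, the exponents agree for every $\alpha>0$. The bound $\omega(1)\le9/4$ announced by OpenAI (2026) limits the gap to $1/4$.

Some questions remain open. For the whole graph at a fixed threshold we determine the number of reads, but we only place the exponent of the running time between $2-1/(d+1)$ and $2-0.3/(d+2)$. We do not determine the cost exactly at the critical values $\varepsilon=\eta_k$. The logarithmic factors and the dependence of the constants on $\kappa$ have not been optimized.

## 5 Conclusion

We have determined, up to logarithmic factors, the computation needed to test an edge from an unlimited stream with bounded covariance spectrum. The test is valid in finite samples under a fourth moment condition, and Gaussian data allow nothing better. Below a quadratic budget, each further power of the covariance matrix has its own polynomial cost, and the optimal threshold is the error of the Chebyshev approximation that the budget can afford. Above a quadratic budget, the optimal threshold is $\sqrt{p/N}$.

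## Appendix A: Indistinguishability in the layered model

We first bound the derivatives of an adaptive procedure, and then expand the effect of $\theta_g$ as a sum over walks.

### A.1 Derivatives of an adaptive procedure

**Lemma 7.** *A procedure adaptively reads coordinates of $Y\sim\mathcal N(\mu,I_E)$, and its set of reads always belongs to a family $\mathcal Q$. Let $F(\mu)$ be its acceptance probability. For a tensor $A$ of order $\ell\ge1$, let $A_Q$ be its restriction to $Q^\ell$. Then*

$$|\langle A,\nabla^\ell F(\mu)\rangle|\le\big(C\ell^3\log(2\ell E)\big)^{\ell/2}\max_{Q\in\mathcal Q}\|A_Q\|_F.$$

*Proof.* We may assume that the procedure is deterministic and that $A$ is symmetric. Differentiating the Gaussian density gives

$$\langle A,\nabla^\ell F\rangle=\mathrm E[\mathbf 1_{\rm accept}\,\mathcal H_A(Y-\mu)].$$

Here $\mathcal H_A$ is the polynomial with coefficients $A$, with each power of a coordinate replaced by the Hermite polynomial of that degree. Conditioning on the reads removes every monomial that contains an unread coordinate. We may thus delete the entries of $A$ that lie in no $Q^\ell$. Normalize the maximum to $1$, so that all entries are at most $1$ in magnitude.

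Reveal each read of $Y-\mu$ by running a Brownian motion $B$ for one unit of time. For a tuple $S$ of $k\le\ell$ coordinates, let $M^S_t$ be the conditional expectation of $\mathcal H_{A(S,\cdot)}$ at time $t$. For $k=\ell$ this is the constant $A_S$. For $k<\ell$ it starts at zero, and while coordinate $e$ is being revealed,

$$dM_t^S=(\ell-k)\,M_t^{(S,e)}\,dB_t.$$

If $Q$ is the set actually read, the quadratic variation satisfies

$$\langle M^S\rangle_\infty\le\ell^2\sum_{e\in Q}\sup_t\big(M^{(S,e)}_t\big)^2.\tag{5}$$

Put $x=C\ell\log(2\ell E)$ and $U=(2\ell^2x)^\ell$. The maximal inequality on dyadic intervals gives, for a Brownian motion $W$,

$$\mathrm P\big(\exists u\le U:\ W_u^2>x(u+E^{-\ell})\big)\le2\big(2+\log_2(UE^\ell)\big)e^{-x/4}.$$

Each $M^S$ with $k<\ell$ is a time-changed Brownian motion. Take a union bound over the at most $\ell E^\ell$ tuples. Outside an event of probability at most $(\ell E)^{-\ell}$, every such $S$ with $\langle M^S\rangle_\infty\le U$ satisfies

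$$\sup_t(M^S_t)^2\le x\big(\langle M^S\rangle_\infty+E^{-\ell}\big).\tag{6}$$

Outside that event, put $a_k=\sum_{S\in Q^k}\sup_t(M^S_t)^2$. We show by downward induction that $a_k\le(2\ell^2x)^{\ell-k}$. It holds at $k=\ell$ by the normalization. If it holds at $k+1$, then (5) bounds the quadratic variations for $S\in Q^k$ by $U$. Summing (6) gives $a_k\le x(\ell^2a_{k+1}+1)$, which completes the induction. Hence $|M^\emptyset_\infty|\le\sqrt U$.

Finally, $\mathrm E(M^\emptyset_\infty)^2\le\ell!\,\|A\|_F^2\le(\ell E)^\ell$. By Cauchy–Schwarz, the exceptional event contributes at most $1$ to $\mathrm E|M^\emptyset_\infty|$. Since $|\langle A,\nabla^\ell F\rangle|\le\mathrm E|M^\emptyset_\infty|$, the lemma follows. ∎

### A.2 Proof of Lemma 5

Let $F$ be the acceptance probability as a function of the means $\mu_{uv}=\lambda s_u^+s_v^-$. It is smooth, with bounded derivatives of every order. Gaussian interpolation gives

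$$\frac{d}{d\theta_g}\mathrm EF=\sum_v\mathrm E\frac{\partial^2F}{\partial s_v^-\partial s_v^+}=\lambda^2\sum_{u,v,u'}\mathrm E\big[s_u^+s_{u'}^-\,\partial_{uv}\partial_{vu'}F\big],\tag{7}$$

where $u,v,u'$ range over layers $g-1,g,g+1$.

**The expansion.** A *pattern* of length $\ell$ is a sequence of $\ell+1$ layers in which consecutive layers are adjacent. Its *open term* is

$$\lambda^\ell\sum_{v_0,\dots,v_\ell}\mathrm E\big[s_{v_0}s_{v_\ell}\,\partial_{v_0v_1}\cdots\partial_{v_{\ell-1}v_\ell}F\big].$$

The sum is over walks following the pattern, with repetitions allowed. Each end uses the value facing its neighbor on the walk. The *closed term* omits the two end values and imposes $v_0=v_\ell$. Thus (7) is an open term of length two.

Suppose that an end of an open term lies in an inner layer. Apply Gaussian integration by parts to its value. The derivative can fall on the other end value, which gives a closed term. It can also fall on $F$, which extends the walk to one of the two adjacent layers. Each of these terms has coefficient $1$ or some $\theta_l$, and so of magnitude at most $1$.

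Repeat until both ends lie in outer layers or the length reaches $K=2\lceil C_2\log p\rceil$. There are at most $2^\ell$ final terms of length $\ell$.

Condition on the hidden values and apply Lemma 7 to each term. A sequence of edges determines at most one walk of a given pattern. With $L=C\log^2p$, the terms of one kind and of length $\ell$ therefore contribute at most

$$(L\lambda)^\ell\,\mathrm E\sqrt{W_\ell}.$$

Here $W_\ell$ is the maximum, over patterns of that kind and permitted read sets $Q$, of the number of walks with all edges in $Q$. Open walks are counted with weight $s_{v_0}^2s_{v_\ell}^2$. We take $\Delta=(L\lambda)^4N$. All final lengths are even, and there are three cases.

**Case 1: closed walks.** Such a walk is determined by every second edge, so $W_\ell\le N^{\ell/2}$. The total contribution is at most $\sum_{\ell\ge2}\Delta^{\ell/4}\le C\sqrt\Delta$.

**Case 2: both ends in outer layers.** Since $|g-h|\le1$, the distances from layers $g-1$ and $g+1$ to the outer layers add up to $2h-2$. Hence $\ell\ge2h$.

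For Type I, a walk is determined by its first node and its even-numbered edges. Thus $W_\ell\le n_0N^{\ell/2}$, and the total is at most

$$\sqrt{n_0}\sum_{\ell\ge2d}\Delta^{\ell/4}\le C\sqrt{n_0\Delta^d}.$$

For Type II, a walk is determined by its odd-numbered edges, and the first of these has at most $n_0$ choices. Thus $W_\ell\le C\lambda^{-4}n_0N^{\ell/2-1}$, and the total is at most

$$CL^2\sqrt{n_0}\sum_{\ell\ge2d+2}\Delta^{(\ell-2)/4}\le CL^2\sqrt{n_0\Delta^d}.$$

**Case 3: unfinished walks of length $K$.** Here $W_K\le p^3N^{K/2}\max_{v,\pm}(s_v^\pm)^4$. Since $\mathrm E\max_{v,\pm}(s_v^\pm)^2\le Cp^2$, the contribution is at most $Cp^4\Delta^{K/4}$. For large $C_2$ this is below $1/(2p)$.

Adding the three cases and integrating (7) over an interval of length at most two proves the lemma. ∎
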